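# The Price of Privacy Is Gaussian

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dwork, McSherry and Talwar showed that a curator cannot protect an $n$-bit database by answering less than a $0.239$ fraction of random linear queries wildly and the rest accurately. This rules out one shape for the histogram of the errors. We ask which shapes are *not* ruled out, and determine them.

Our main result is a convolution theorem. From arbitrary answers to $O(n)$ nonadaptive $\pm1$ queries, a polynomial-time attacker computes a constant number of candidate databases. For one of them, the error histogram is close to a histogram known to the attacker convolved with a Gaussian. The variance of this Gaussian is the squared distance from the candidate to the truth.

Consequently, an error distribution can hide asymptotically $2\sigma^2$ bits from list reconstruction, and no more, where $\sigma^2\le n/4$ is the variance of its largest Gaussian convolution factor. We deduce the exact price of any fixed fraction of wild answers. We also show that the limiting error distributions of differentially private releases are precisely those of randomized response with further noise added.

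**Keywords:** Privacy, Reconstruction Attacks, List Decoding, Convolution Theorem

## 1. INTRODUCTION

A curator holds a database $x\in\{0,1\}^n$. An attacker submits the rows of a matrix $A\in\{\pm1\}^{m\times n}$ and receives $y=Ax+e$. Dinur and Nissim [6] showed that $x$ can be nearly reconstructed if every error is $o(\sqrt n)$. Dwork, McSherry and Talwar [8] allowed $e$ to be *$(\rho,\alpha)$-small*, meaning that at most a $\rho$ fraction of its entries exceed $\alpha$ in magnitude. For $\rho<\rho^*\approx0.239$, their linear program recovers all but $O(\alpha^2+1)$ bits. For every $\rho<1$, their exhaustive search finds a short list containing such an approximation.

These hypotheses concern only the histogram of $e$. The curator remains free to decide which query receives which error. We ask the general question: *which error histograms are compatible with privacy, and how much privacy can each provide?*

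The magnitude of the errors does not settle the matter. For a distribution $\mu$ on $\mathbb R$, define
$$\sigma^*(\mu)=\max\{\sigma\ge0:\ \mu=\nu*N(0,\sigma^2)\text{ for some distribution }\nu\}.$$
Suppose that the histogram of $e/s$ approaches $\mu$, where the scale $s$ tends to infinity. We show that an efficient attacker with $O(n)$ queries can list $O(1)$ databases, one of which is wrong in at most $(2\sigma^*(\mu)^2+\eta)s^2$ positions. Here $\eta>0$ is any constant. Conversely, if $4\sigma^*(\mu)^2s^2\le n$, some curator with this histogram prevents any improvement of the constant $2\sigma^*(\mu)^2$, even by an unbounded attacker.

The Laplace, Cauchy, logistic and uniform distributions all have $\sigma^*=0$, as does every distribution with an atom. Thus errors with a Laplace histogram at scale $1000\sqrt n$ expose 99% of the database, however cleverly they are arranged. Errors with a Gaussian histogram of standard deviation $\sqrt n/2$ need expose nothing. This does not conflict with the Laplace mechanism, whose scale grows with the number of queries. Here the scale is fixed first, and $m/n$ is then a large constant.

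All of this follows from one statement about arbitrary answer vectors, Theorem 1. We also obtain the following.

1. For every fixed $\rho\in(0,1)$, errors that are $(\rho,\alpha)$-small can hide asymptotically $2\alpha^2/t_\rho^2$ bits and no more, where $\Pr[|N(0,1)|>t_\rho]=\rho$. At $\rho^*$ this is $\alpha^2/\ln 2$. For $\rho=1-\delta$ with $\delta$ small it is about $\frac4\pi(\alpha/\delta)^2$. The inefficient attack of [8] gives $(8\alpha/\delta^3)^2$, with a shorter list.

2. A distribution $\mu$ is the limiting error, in units of $\sqrt n$, of an $\varepsilon_0$-differentially private release of a uniform database if and only if $\sigma^*(\mu)^2\ge e^{\varepsilon_0}/(1+e^{\varepsilon_0})^2$.

3. We characterize the histograms for which the list can be replaced by a single database.

4. The convolution theorem also holds for the independent random queries of [8], if we do not ask for efficiency.

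Our efficient attack uses queries that are individually uniform but are arranged as the leaves of branching random walks. Given a guess $c$ for $x$, we follow the residuals $y-Ac$ down the trees. Either $A(x-c)$ looks like an independent Gaussian, or the residuals correlate with the steps of the walk in the direction $x-c$. Only a constant number of directions can carry such a correlation, so we try them all.

**Related Work.** Dwork and Yekhanin [9] give an efficient attack tolerating nearly half wild answers, using queries with larger coefficients. Haitner, Mazor, Silbak and Tsfadia [11] show that accuracy $\alpha$ on a $300\alpha/\sqrt n$ fraction of all sign queries violates differential privacy. Their attack recovers one bit from all the others using $\tilde O(n^3)$ queries. Unlike ours, it covers vanishing fractions of accurate answers.

For independent Gaussian queries with a $\delta$ fraction of accurate answers, the problem is list-decodable regression. The algorithms of [14, 16] use $n^{\mathrm{poly}(1/\delta)}$ samples. Diakonikolas et al. [5] determine the optimal error up to a logarithmic factor and prove a statistical query lower bound, which suggests that dependence among our queries is needed. These works all concern a mixture of small and wild errors. We know of no earlier characterization of the admissible error distributions.

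Kairouz, Oh and Viswanath [13] prove that randomized response is universally optimal when each party holds its own bit. Our curator sees all the data. Dong, Su and Zhang [7] prove a central limit theorem for the privacy curves of noise-addition mechanisms, whereas we constrain the errors of arbitrary mechanisms. Our conclusion resembles Hájek's convolution theorem for regular estimators [12], from which we take the name.

Several ingredients have precedents. Finding a few relevant directions from averaged gradients appears in [2, 4], and our gradients are discrete Clark–Ocone integrands. The local search is an energy argument in the style of weak regularity [10]. Alternately refining and pruning a list is used for regression with batches [3].

## 2. NOTATION AND PRELIMINARIES

We write $\|x\|$ for the Euclidean norm and $\gamma_\sigma$ for $N(0,\sigma^2)$. A *table* is a point of $[0,1]^n$. For $e\in\mathbb R^m$, let $\operatorname{hist}(e)$ be the distribution of a uniformly random entry. Once $A$ and $y$ are fixed, put
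$$\mu_c=\operatorname{hist}(y-Ac).$$
Thus $\mu_x$ is the error histogram if the database is $x$.

Throughout, $n$ is sufficiently large. Running times count real arithmetic operations, with $O(n^3)$ charged for a symmetric eigendecomposition.

### 2.1 Comparing histograms

Let $\omega$ have density $\frac12e^{-|\omega|}$, so that $\mathbb E_\omega\omega^2=2$ and $\mathbb E_\omega e^{i\omega t}=1/(1+t^2)$. For a finite signed measure $\mu$ with Fourier transform $\hat\mu$, define its norm at scale $s$ by
$$\|\mu\|_{[s]}^2=\mathbb E_\omega|\hat\mu(\omega/s)|^2=\iint\frac{d\mu(t)\,d\mu(t')}{1+(t-t')^2/s^2}.$$
We use three facts about probability distributions.

**(N1)** $\|\mu\|_{[s]}$ is nondecreasing in $s$. Moreover, $\|\mu*\nu\|_{[s]}\le\|\mu\|_{[s]}$ and $\|\gamma_\sigma\|_{[s]}^2\le s/\sigma$. These are immediate from the two formulas.

**(N2)** $\|\mu_k-\mu\|_{[1]}\to0$ if and only if $\mu_k\to\mu$ weakly. This is Lévy's continuity theorem, for which almost everywhere convergence of the transforms along subsequences suffices.

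**(N3)** If $\sigma>\sigma^*(\mu)$, then $\inf_\nu\|\mu-\nu*\gamma_\sigma\|_{[1]}>0$. Indeed, if $\nu_k*\gamma_\sigma\to\mu$, then $(\nu_k)$ is tight, and any limit point $\nu$ satisfies $\mu=\nu*\gamma_\sigma$. The same argument shows that the maximum defining $\sigma^*$ is attained.

The examples with $\sigma^*=0$ in the introduction follow from $|\hat\mu(\omega)|\le e^{-\sigma^*(\mu)^2\omega^2/2}$.

### 2.2 Nearly orthogonal vectors

For a unit vector $W$ and vectors $\phi_j$ in a Hilbert space,
$$\sum_j|\langle W,\phi_j\rangle|^2\le\max_j\|\phi_j\|^2+\sum_{j\ne k}|\langle\phi_j,\phi_k\rangle|.\tag{1}$$
The operator norm of the Gram matrix lies between the two sides.

## 3. THE CONVOLUTION THEOREM

Define the *defect* of a table $c$ as an explanation of $x$ by
$$d_s(x,c)=\big\|\mu_x-\mu_c*\gamma_{\|x-c\|}\big\|_{[s]}.$$

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are a constant $C=2^{\mathrm{poly}(1/\varepsilon)}$ and an efficiently samplable random matrix $A\in\{\pm1\}^{m\times n}$, with $m\le Cn$ and each row uniform, such that the following holds with probability at least $1-e^{-n}$. Given any $y\in\mathbb R^m$ and any $s\ge C$, one can compute in time $Cn^3\log n$ a list of at most $C$ tables such that every $x\in[0,1]^n$ satisfies $d_s(x,c)\le\varepsilon$ for some $c$ in the list.*

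Nothing is assumed about $y$. In particular, the curator may see all the queries before answering any.

The theorem rests on the next lemma, which says that a table with a large defect can be improved by a step in one of a few known directions.

**Lemma 2.** *Let $K\ge1$ and $\beta\in(0,1)$. There are $r,s_0\le\mathrm{poly}(K/\beta)$ and a random sign matrix, with at most $2^{\mathrm{poly}(K/\beta)}n$ rows, each uniform, that with probability at least $1-e^{-n}$ has the following properties for all $s\ge s_0$.*

**(P1)** *If $\|w\|_\infty\le1$ and $\|w\|\le Ks$, then $\|\operatorname{hist}(Aw)-\gamma_{\|w\|}\|_{[s]}\le\beta$.*

**(P2)** *For every $y$ and every table $c$, one can compute unit vectors $q_1,\dots,q_r$ in time $O_{K,\beta}(n^3)$ such that every table $x$ with $\|x-c\|\le Ks$ and $d_s(x,c)>\beta$ satisfies $|q_j\cdot(x-c)|\ge Ks/\sqrt r$ for some $j$.*

We prove Lemma 2 in Sections 3.1–3.3 and deduce Theorem 1 in Section 3.4.

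### 3.1 The queries

Fix a depth $D$ and a tolerance $0<\kappa\le D^{-2}$, and let $b=\lceil8/\kappa^2\rceil$. Take $N$ complete $b$-ary trees of depth $D$, and label each one independently as follows.

- Assign every coordinate in $[n]$ an independent uniform level in $[D]$. Let $P_l$ be the projection onto the coordinates of level $l$.
- Give every edge from depth $l-1$ to depth $l$ a vector with fresh random signs on the coordinates of level $l$, and zeros elsewhere.
- At every leaf, ask the sum of the vectors on its path from the root.

There are $m=Nb^D$ queries, each uniform in $\{\pm1\}^n$.

Once the forest is fixed, $\mathbb E$ denotes the average over a uniformly random leaf. Let $v_0,\dots,v_D$ be the nodes on its path and $u_1,\dots,u_D$ the edge vectors. Its query is $a=\sum_lu_l$. Put $\Sigma_l=\mathbb E[u_lu_l^T\mid v_{l-1}]$ and $h(t)=\min(t^2,|t|)$.

Call $z$ *spread* if $\|z\|\le1$ and $\|z\|_\infty\le\kappa$. Call the forest *regular* if, for every $l$, all $z$ with $\|z\|\le1$ satisfy
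$$\mathbb E\big|\mathbb E[z\cdot u_l\mid v_{l-1}]\big|\le\kappa,\qquad \mathbb E\big|z^T(\Sigma_l-P_l)z\big|\le\kappa,\tag{2}$$
and all spread $z$ satisfy
$$\mathbb E\big|z^TP_lz-\|z\|^2/D\big|\le2\kappa,\qquad \mathbb E\,h(z\cdot u_l)^2\le7/D^2.\tag{3}$$

### 3.2 The net argument

**Lemma 3.** *For some $N=\mathrm{poly}(b^D)\,n$, the forest is regular with probability at least $1-e^{-n}$.*

*Proof.* Each of the four left-hand sides is an average, over the $N$ independent trees, of a function $F(z)$. We first bound the mean of $F(z)$ over the labelling.

Given the levels, $z\cdot u_l$ is a Rademacher sum with variance $z^TP_lz\le1$ and fourth moment at most $3(z^TP_lz)^2$. The $b$ edges below a node are independent. So both means in (2) are at most $\sqrt{2/b}\le\kappa/2$.

For spread $z$, the variable $z^TP_lz$ has mean $\|z\|^2/D$ and variance at most $\sum_jz_j^4\le\kappa^2$. So the means in (3) are at most $\kappa$ and $3(D^{-2}+\kappa^2)\le6/D^2$.

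It remains to show that each average exceeds its bound on the mean by at most $\kappa/2$, uniformly in $z$. For one tree, let $B(z)=\|z\|^2+\sum_u(z\cdot u)^2$, where the sum is over its edges. In all four cases $0\le F(z)\le1+B(z)$ and
$$|F(z)-F(z')|\le4\sqrt{B(z-z')}\,\Big(1+\sqrt{B(z)}+\sqrt{B(z')}\Big).$$

An $N\times n$ matrix with independent, centered, isotropic rows of subgaussian norm at most $H$ has norm at most $\sqrt N+O(H^2)(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ [17, Theorem 4.6.1]. Apply this, with $N\ge n$, to the vectors $\sqrt D\,u$ in each fixed edge position. With probability at least $1-e^{-2n}$, the average of $B(z)$ is at most $\mathrm{poly}(b^D)\|z\|^2$ for all $z$. By Cauchy–Schwarz, the average of $F$ is then $C_1$-Lipschitz on the unit ball, with $C_1=\mathrm{poly}(b^D)$.

Take a $\kappa/(4C_1)$-net inside the unit ball and another inside the set of spread vectors. Each has at most $(12C_1/\kappa)^n$ points. For fixed $z$, the variable $F(z)$ has subexponential norm $O(b^D)$. By Bernstein's inequality, its average exceeds its mean by $\kappa/4$ with probability at most $\exp(-N/\mathrm{poly}(b^D))$. A union bound over the nets and the levels completes the proof. □

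### 3.3 Testing a single table

Fix a regular forest, the answers $y$, a vector $c$ and a scale $s$. Let $Y$ be the entry of $(y-Ac)/s$ at the random leaf. For each frequency $\omega$, define
$$W_l=\mathbb E[e^{i\omega Y}\mid v_l],\qquad \Delta_l=W_l-W_{l-1},\qquad w_l=\mathbb E[\Delta_lu_l\mid v_{l-1}]\in\mathbb C^n.$$
The martingale $(W_l)$ stays in the unit disc. Hence
$$\mathbb E\big[|\Delta_l|^2\mid v_{l-1}\big]\le1,\qquad\sum_{l=1}^D\mathbb E|\Delta_l|^2\le1.\tag{4}$$
The attacker forms the positive semidefinite matrix
$$M=\mathbb E_\omega\sum_{l=1}^D\mathbb E\,w_lw_l^*.$$

At any node, $w_l=\sum_je^{i\omega Y_j}p_j$, where $j$ ranges over the leaves below the node and the $p_j$ are known real vectors. Therefore
$$\mathbb E_\omega w_lw_l^*=\sum_{j,k}\frac{p_jp_k^T}{1+(Y_j-Y_k)^2}.$$
So $M$ is real and can be computed in time $\mathrm{poly}(b^D)n^3$.

The next two lemmas show that $M$ detects every large defect and has few large eigenvalues.

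**Lemma 4.** *There is an absolute constant $C_0\ge1$ such that, if $x=c+Ksz$ with $z$ spread and $K\ge1$, then*
$$d_s(x,c)^2\le3K\sqrt{D\,z^TMz}+C_0K^4/\sqrt D.$$

*Proof.* Fix $\omega$ and put
$$\theta=-K\omega,\qquad \xi_l=z\cdot u_l,\qquad S_l=\xi_1+\dots+\xi_l,\qquad g=e^{-\theta^2\|z\|^2/(2D)}.$$
Let $\psi_l=\mathbb E[W_le^{i\theta S_l}]$. Then
$$\psi_0=\hat\mu_c(\omega/s),\qquad\psi_D=\hat\mu_x(\omega/s),\qquad g^D=\hat\gamma_{\|x-c\|}(\omega/s).$$
Thus $d_s(x,c)^2=\mathbb E_\omega|\psi_D-g^D\psi_0|^2$. Conditioning on $v_{l-1}$ gives
$$|\psi_l-g\psi_{l-1}|\le\mathbb E\big|\mathbb E[e^{i\theta\xi_l}\mid v_{l-1}]-g\big|+\mathbb E\big|\mathbb E[\Delta_le^{i\theta\xi_l}\mid v_{l-1}]\big|.\tag{5}$$
We use the Taylor bounds
$$|e^{i\theta t}-1-i\theta t|\le(1+\theta^2)h(t),$$
$$|e^{i\theta t}-1-i\theta t+\theta^2t^2/2|\le(1+|\theta|)^3|t|\,h(t).$$

Consider the first term of (5). By (2) and (3), the conditional mean of $\xi_l$ is within $\kappa$ of zero in $L^1$. Its conditional second moment is within $3\kappa$ of $\|z\|^2/D$ in $L^1$. In particular $\mathbb E\xi_l^2\le4/D$, so Cauchy–Schwarz gives $\mathbb E|\xi_l|h(\xi_l)\le\sqrt{28}\,D^{-3/2}$. Also
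$$\big|g-1+\theta^2\|z\|^2/(2D)\big|\le\theta^4/(8D^2).$$
Since $\kappa\le D^{-2}$, the first term is $O((1+\theta^4)D^{-3/2})$.

For the second term, note that $\mathbb E[\Delta_l\mid v_{l-1}]=0$ and $\mathbb E[\Delta_l\xi_l\mid v_{l-1}]=z\cdot w_l$. By (3) and Cauchy–Schwarz, this term is at most
$$|\theta|\,\mathbb E|z\cdot w_l|+(1+\theta^2)\frac{\sqrt7}{D}\big(\mathbb E|\Delta_l|^2\big)^{1/2}.$$

Now sum over $l$, using $g\le1$, (4) and Cauchy–Schwarz:
$$|\psi_D-g^D\psi_0|\le|\theta|\Big(D\sum_l\mathbb E|z\cdot w_l|^2\Big)^{1/2}+O\Big(\frac{1+\theta^4}{\sqrt D}\Big).$$
The left side is at most 2, so its square is at most twice the right side. Average over $\omega$ and apply Cauchy–Schwarz with $\mathbb E_\omega\theta^2=2K^2$. □

**Lemma 5.** *If $\kappa\le1/(2Dr^2)$, the $r$ largest eigenvalues of $M$ sum to at most 2.*

*Proof.* Let $Q$ have orthonormal real columns $q_1,\dots,q_r$. Conditional Cauchy–Schwarz gives
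$$\|Q^Tw_l\|^2\le\mathbb E\big[|\Delta_l|^2\mid v_{l-1}\big]\,\|Q^T\Sigma_lQ\|_{\rm op}.$$
By (4) and $\|P_l\|_{\rm op}\le1$, this is at most
$$\mathbb E\big[|\Delta_l|^2\mid v_{l-1}\big]+\|Q^T(\Sigma_l-P_l)Q\|_{\rm op}.$$
Apply (2) to the vectors $(q_j\pm q_k)/2$ and polarize. Each of the $r^2$ entries of $Q^T(\Sigma_l-P_l)Q$ has mean absolute value at most $2\kappa$. Summing over $l$ and using (4), we obtain $\operatorname{tr}(Q^TMQ)\le1+2Dr^2\kappa\le2$. □

*Proof of Lemma 2.* Choose, in this order,
$$D=\lceil4C_0^2K^8/\beta^4\rceil,\qquad r=\lceil144K^2D/\beta^4\rceil,\qquad\kappa=\frac1{2Dr^2},\qquad s_0=\frac1\kappa.$$
Take the forest of Lemma 3 and assume that it is regular. If $s\ge s_0$, $\|x-c\|_\infty\le1$ and $\|x-c\|\le Ks$, then $z=(x-c)/(Ks)$ is spread. Lemma 4 gives
$$d_s(x,c)^2\le3K\sqrt{D\,z^TMz}+\beta^2/2.$$

For (P1), take $y=0$, $c=0$ and $x=-w$. Then $M=0$, and the claim follows.

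For (P2), let $q_1,\dots,q_r$ be the top eigenvectors of $M$. If $d_s(x,c)>\beta$, then $z^TMz>\beta^4/(36K^2D)\ge4/r$. By Lemma 5, the top $r$ eigenvalues sum to at most 2 and all the others are at most $2/r$. Hence
$$4/r<z^TMz\le2\max_j(q_j\cdot z)^2+2/r,$$
so $|q_j\cdot z|\ge1/\sqrt r$ for some $j$. □

### 3.4 Putting it together

*Proof of Theorem 1.* We use only (P1) and (P2), with
$$L=\lceil48/\varepsilon^2\rceil,\qquad K=16L^4,\qquad\beta=1/(2L^2).$$
All scales below are at least $s_0$.

**Local search.** Fix a scale $s$. The *children* of a table $c$ are the $2r$ points $c\pm(Ks/\sqrt r)q_j$ supplied by (P2), clipped coordinatewise to $[0,1]$. Let $\Lambda(c,s)$ consist of $c$ and its descendants for $r$ generations. It has at most $(2r+1)^r$ elements.

Suppose that $\|x-c\|\le Ks$ and $d_s(x,c)>\beta$. Then one of the steps decreases the squared distance to $x$ by at least $K^2s^2/r$, and clipping does not increase it. After $r$ such steps we would reach $x$, and $d_s(x,x)=0$. Therefore
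$$\|x-c\|\le Ks\quad\Longrightarrow\quad d_s(x,c')\le\beta\ \text{ for some }c'\in\Lambda(c,s).\tag{6}$$

**Distant tables.** Suppose that $\|w\|_\infty\le1$ and $\|w\|\ge Ks/4$. Apply (P1) at the scale $s'=4\|w\|/K\ge s$. By (N1),
$$\|\operatorname{hist}(Aw)\|_{[s]}\le\|\operatorname{hist}(Aw)\|_{[s']}\le2/\sqrt K+\beta=L^{-2}.\tag{7}$$

It follows that there cannot be $L$ tables $c_j$ that have pairwise distances at least $Ks/4$ and all satisfy $\|\mu_{c_j}\|_{[s]}\ge\varepsilon/4$. To see this, apply (1) in $L^2$ of a random row, with $W=1$ and with $\phi_j$ the entrywise exponential of $i\omega(y-Ac_j)/s$. Averaging over $\omega$ and using (7) would give $3\le L\varepsilon^2/16\le2$.

**Descending through the scales.** Let $s$ be the given scale. Put $s^{(j)}=2^js$, and let $J\ge0$ be least with $s^{(J)}\ge\sqrt n$. Start with $\mathcal L_J=\{0\}$. For $j=J,\dots,1$, do the following.

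1. Form $\bigcup_{c\in\mathcal L_j}\Lambda(c,s^{(j)})$.
2. Discard the tables $c'$ with $\|\mu_{c'}\|_{[s^{(j)}]}<\varepsilon/4$.
3. Keep a maximal subset with pairwise distances at least $Ks^{(j)}/4$. Add the table $0$, and call the result $\mathcal L_{j-1}$.

Output $\bigcup_{c\in\mathcal L_0}\Lambda(c,s)$. We have shown that $|\mathcal L_j|\le L$ for all $j$. This gives the stated list size and running time.

Call $x$ *visible* if $\|\mu_x\|_{[s]}\ge\varepsilon/2$. By (N1), the same bound then holds at all larger scales. We claim that every visible $x$ lies within $Ks^{(j)}$ of $\mathcal L_j$, for every $j$.

This is clear for $j=J$. Given the claim for $j\ge1$, (6) provides a table $c'$ in step 1 with
$$\|\mu_{c'}*\gamma_{\|x-c'\|}\|_{[s^{(j)}]}\ge\varepsilon/2-\beta\ge\varepsilon/4.$$
By (N1), this table survives step 2 and satisfies $\|x-c'\|\le16s^{(j)}/\varepsilon^2\le Ks^{(j)}/4$. After step 3, some retained table is within $Ks^{(j)}/2=Ks^{(j-1)}$ of $x$. This proves the claim.

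Finally, let $x$ be any table. If it is within $Ks$ of $\mathcal L_0$, then (6) finishes the proof. Otherwise it is not visible, and any $c\in\mathcal L_0$ satisfies
$$d_s(x,c)\le\|\mu_x\|_{[s]}+\|\gamma_{\|x-c\|}\|_{[s]}\le\varepsilon/2+K^{-1/2}\le\varepsilon.\qquad\square$$

For later use, note that (P1), (7) and (N1) also give
$$\|\operatorname{hist}(Aw)-\gamma_{\|w\|}\|_{[s]}\le\varepsilon\quad\text{for all }w\in[-1,1]^n.\tag{8}$$

## 4. PRIVACY IMPLICATIONS

Let $s=s_n\to\infty$. A mechanism has *error law $\mu$ at scale $s$* if, for each fixed $\varepsilon$, its errors on the queries of Theorem 1 satisfy $\operatorname{hist}(e/s)\to\mu$ weakly in probability.

For non-interactive mechanisms this follows from a condition that does not mention our queries. A *release* is a random function $F:\{\pm1\}^n\to\mathbb R$, produced from $x$ independently of the queries. A noisy table is an example. Let $H_F$ be the histogram of $F(a)-a\cdot x$ over all $2^n$ queries. Our trees are independent and each query is uniform, so $\|\operatorname{hist}(e)-H_F\|_{[s]}^2$ has mean at most $1/N$. Thus a release has error law $\mu$ whenever $H_F$, rescaled by $s$, converges to $\mu$ in probability.

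An *efficient attack* is one that asks $O(n)$ nonadaptive sign queries and runs in time $O(n^3\log n)$. The constants may depend on the fixed parameters of the statement.

### 4.1 The number of hidden bits

Rounding a table to the nearest database loses a factor of 4 between squared distance and Hamming distance. Trying several thresholds reduces this to 2.

**Lemma 6.** *From a table $c$ and an integer $k\ge1$ one can compute $k$ databases such that every $x\in\{0,1\}^n$ is within Hamming distance $(2+16/k)\|x-c\|^2$ of one of them.*

*Proof.* Round $c$ at each of the thresholds $\frac14+\frac{2i-1}{4k}$, for $i\in[k]$. Let $d=|x_j-c_j|$. If $d\le1/4$, coordinate $j$ is always rounded correctly. Otherwise the fraction of thresholds that round it incorrectly is at most
$$2d-\tfrac12+\tfrac1k\le(2+16/k)d^2.$$
Sum over $j$ and average over the thresholds. □

**Theorem 7 (The price of privacy).** *Let $\mu$ be a distribution, and write $\sigma^*=\sigma^*(\mu)$.*

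*(a) For every $\lambda>2(\sigma^*)^2$ there is an efficient attack that outputs $O(1)$ databases. Against any mechanism with error law $\mu$ at scale $s$, one of them is within Hamming distance $\lambda s^2$ of $x$ with probability $1-o(1)$.*

*(b) Suppose that $4(\sigma^*)^2s^2\le n$. There is a release with error law $\mu$ at scale $s$ with the following property. For uniform $x$ and every $\lambda<2(\sigma^*)^2$, any attacker who outputs $e^{o(s^2)}$ databases comes within distance $\lambda s^2$ of $x$ with probability $o(1)$.*

*Proof.* (a) Choose $\sigma>\sigma^*$ with $2\sigma^2<\lambda$. Apply Theorem 1 with $\varepsilon$ less than half the infimum in (N3), and let $c$ be a listed table with $d_s(x,c)\le\varepsilon$.

If $\|x-c\|\ge\sigma s$, then $\mu_c*\gamma_{\|x-c\|}$, rescaled by $s$, has the form $\nu*\gamma_\sigma$. This is impossible once $\|\operatorname{hist}(e/s)-\mu\|_{[1]}\le\varepsilon$. So $\|x-c\|<\sigma s$ with probability $1-o(1)$. Apply Lemma 6 to every listed table, with $k$ a large constant.

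(b) Write $\mu=\nu*\gamma_{\sigma^*}$ and let $k=\lfloor4(\sigma^*)^2s^2\rfloor$. Obtain $c$ from $x$ by replacing the first $k$ entries by $1/2$. Release $F(a)=a\cdot c+sZ_a$, where the $Z_a$ are independent with law $\nu$.

For uniform $a$, the variable $a\cdot(c-x)$ is a sum of $k$ independent terms $\pm\frac12$. The central limit theorem, together with the law of large numbers for the $Z_a$, shows that the rescaled $H_F$ converges to $\mu$.

The release is independent of the first $k$ bits. By Hoeffding's inequality, any one guess has at most $\lambda s^2$ errors among these bits with probability $e^{-\Omega(s^2)}$. Take a union bound over the guesses. □

If $4(\sigma^*)^2s^2>n$, the curator can replace all the entries by $1/2$ and supply the remaining variance as added noise. The release then reveals nothing.

### 4.2 Wild answers

The next result requires no convergence of the histogram. Let $G\sim N(0,1)$, and recall that $\Pr[|G|>t_\rho]=\rho$.

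**Theorem 8.** *Fix $\rho\in(0,1)$ and $\lambda>2/t_\rho^2$, and let $\alpha$ exceed a constant depending on them. There is an efficient attack with the following property, with probability at least $1-e^{-n}$. For every $x$ and every $(\rho,\alpha)$-small error vector, it outputs $O(1)$ databases, one of which is within Hamming distance $\lambda\alpha^2$ of $x$.*

*Conversely, let $\lambda<2/t_\rho^2$, $\alpha\to\infty$ and $\alpha\le t_\rho\sqrt n/2$. Some release answers at least a $1-\rho$ fraction of all sign queries to within $\alpha$, yet for uniform $x$ any attacker who outputs $e^{o(\alpha^2)}$ databases comes within distance $\lambda\alpha^2$ with probability $o(1)$.*

*Proof.* Given $\eta>0$, convolve the indicator of $[-1-\eta,1+\eta]$ with a Gaussian so narrow that the result $f$ is at least $1-\eta$ on $[-1,1]$. The transform of $f$ has Gaussian decay. By Fourier inversion and Cauchy–Schwarz, $|\int f\,d\mu|\le C_\eta\|\mu\|_{[1]}$ for every finite signed measure $\mu$.

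For every distribution $\nu$, the integral $\int f\,d(\nu*\gamma_\sigma)$ is an average of $\gamma_\sigma$-measures of intervals of length $2+2\eta$. It is therefore at most $\Pr[\sigma|G|\le1+\eta]$.

Apply Theorem 1 with $s=\alpha$. Take a listed $c$ with $d_s(x,c)\le\varepsilon$, and put $\sigma=\|x-c\|/\alpha$. Then
$$(1-\eta)(1-\rho)\le\int f\,d\operatorname{hist}(e/\alpha)\le\Pr[\sigma|G|\le1+\eta]+C_\eta\varepsilon.$$
Choosing first $\eta$ and then $\varepsilon$ small forces $\sigma$ below any prescribed number greater than $1/t_\rho$. Now use Lemma 6.

For the converse, use the release of Theorem 7(b) with $s=\alpha$ and $\mu=\gamma_\sigma$, where $\lambda/2<\sigma^2<1/t_\rho^2$. □

The threshold $\rho^*$ of [8] is defined by the condition that $\{|G|>t_{\rho^*}\}$ carries half of $\mathbb E|G|$. Hence $t_{\rho^*}^2=2\ln2$, which gives the value $\alpha^2/\ln2$ quoted in the introduction.

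### 4.3 Differential privacy

A release is $(\varepsilon_0,\delta)$-differentially private if $\Pr[F_x\in S]\le e^{\varepsilon_0}\Pr[F_{x'}\in S]+\delta$ for all events $S$ and all databases $x,x'$ that differ in one entry. Put
$$p=\frac{e^{\varepsilon_0}}{1+e^{\varepsilon_0}},\qquad V=p(1-p).$$

**Theorem 9.** *Let the database $x$ and the query $a$ be independent and uniform. There are $(\varepsilon_0,o(1))$-differentially private releases for which $(F(a)-a\cdot x)/\sqrt n$ converges in law to $\mu$ if and only if $\sigma^*(\mu)^2\ge V$. When they exist, they can be obtained by post-processing randomized response.*

*Proof.* Suppose that $\mu=\nu*\gamma_{\sqrt V}$. Report each bit correctly with probability $p$. Let $c_j=p$ if the report is 1, and $c_j=1-p$ otherwise. The variables $a_j(c_j-x_j)$ are independent and bounded, with mean zero and variance $V$. So $F(a)=a\cdot c+\sqrt n\,Z_a$, with independent $Z_a\sim\nu$, has the required limit.

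Conversely, let $F$ be $(\varepsilon_0,\delta)$-differentially private with $\delta=o(1)$. Run the algorithm of Theorem 1 on its answers, with $s=\sqrt n$. In this proof, expectations are over $x$, $F$ and $A$. Put
$$p_j=\Pr[x_j=1\mid A,y,x_1,\dots,x_{j-1}].$$
Apply the privacy inequality to the event $\{p_j>p\}$, and average over $A$ and the other bits. This gives $\mathbb E\,(p_j-e^{\varepsilon_0}(1-p_j))_+\le\delta/2$, and so $\mathbb E\,(p_j-p)_+\le\delta/4$. Symmetrically, $\mathbb E\,(1-p-p_j)_+\le\delta/4$.

The function $t(1-t)$ is 1-Lipschitz on $[0,1]$ and is at least $V$ on $[1-p,p]$. By Markov's inequality, $\sum_jp_j(1-p_j)\ge(V-o(1))n$ with probability $1-o(1)$. This is the familiar unpredictability of the bits given a private output; compare [15].

The list is determined by $(A,y)$. For each listed $c$, the mean of $(x_j-c_j)^2$ given $A,y,x_1,\dots,x_{j-1}$ is at least $p_j(1-p_j)$. By Azuma's inequality and a union bound, every listed $c$ satisfies $\|x-c\|^2\ge(V-o(1))n$ with probability $1-o(1)$.

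Fix $\sigma<\sqrt V$. With probability $1-o(1)$, the histogram of $e/\sqrt n$ is therefore within $\varepsilon$ of the convex set $\{\nu*\gamma_\sigma\}$ in the norm $\|\cdot\|_{[1]}$. So its mean is within $\varepsilon+o(1)$ of this set. That mean is the law of $(F(a)-a\cdot x)/\sqrt n$. Let $n\to\infty$ and then $\varepsilon\to0$. By (N3), $\sigma\le\sigma^*(\mu)$. □

### 4.4 Unique reconstruction

A list of constant size already yields a single good guess with constant probability. Succeeding with probability tending to one requires a stronger condition on the error law. Call $\mu$ *$\tau$-ambiguous* if there are random variables $E,E'$, each with law $\mu$, such that $E-E'\sim\gamma_\tau$.

**Theorem 10.** *Suppose that $\mu$ is not $\tau$-ambiguous for any $\tau>0$. Then for every $\lambda>0$ there is an efficient attack that, against any mechanism with error law $\mu$ at scale $s$, outputs one database within Hamming distance $\lambda s^2$ of $x$ with probability $1-o(1)$.*

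*If $\mu$ is $\tau$-ambiguous and $k=\lfloor\tau^2s^2\rfloor\le n$, there is a release with error law $\mu$ at scale $s$ for which a single guess is at distance less than $k/2$ from a uniform $x$ with probability at most $1/2$.*

*Proof.* For the first part, distances between laws are measured in $\|\cdot\|_{[1]}$, and histograms are rescaled by $s$. There is a $\zeta>0$ such that no pair $(E,E')$ has both marginals within $\zeta$ of $\mu$ and the law of $E-E'$ within $\zeta$ of some $\gamma_\tau$ with $\tau^2\ge\lambda/4$. Otherwise, by (N2), such pairs with $\zeta\to0$ would form a tight family, and a limit point would make $\mu$ ambiguous.

We also have $\sigma^*(\mu)=0$, since $\nu*\gamma_\sigma$ is $2\sigma$-ambiguous by the coupling $Z\pm\sigma G$. So for any $\eta>0$ and all small enough $\varepsilon$, the proof of Theorem 7(a) gives a listed $c$ with $\|x-c\|\le\eta s$, with probability $1-o(1)$. Averaging over the rows and using (8),
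$$\|\mu_c-\mu_x\|_{[s]}^2\le\mathbb E_\omega\mathbb E\,\big|e^{i\omega a\cdot(x-c)/s}-1\big|^2\le2\eta^2+2\varepsilon.$$
Choose $\eta$ and $\varepsilon\le\zeta$ so that this is at most $\zeta^2/16$.

The attacker fixes a finitely supported $\mu'$ within $\zeta/4$ of $\mu$. It selects any listed $c'$ whose residual histogram is within $3\zeta/4$ of $\mu'$. The table $c$ qualifies with probability $1-o(1)$.

Now consider the rescaled residuals of $x$ and $c'$ at a random row. Both marginals are within $\zeta$ of $\mu$. By (8), the law of the difference is within $\zeta$ of $\gamma_{\|x-c'\|/s}$. Hence $\|x-c'\|^2<\lambda s^2/4$, and rounding $c'$ to the nearest database suffices.

For the second part, we may take $(E,E')$ to be exchangeable. Then the law of $U=(E+E')/2$ given $T=E-E'$ depends only on $|T|$. Let $x'$ be $x$ with its first $k$ bits flipped, and put $T_a=a\cdot(x'-x)/s$. By the central limit theorem, for uniform $a$ we can couple $|T_a|$ with $|T|$ so that their difference tends to zero in probability.

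Independently for each $a$, draw $|T|$ given $|T_a|$ from this coupling, and then draw $U_a$ from the law of $U$ given $|T|$. Release
$$F(a)=a\cdot(x+x')/2+sU_a.$$
The rescaled error is $U_a+T_a/2$, whose histogram converges to the law of $U+T/2=E$. The release has the same distribution for $x$ and $x'$, and no guess is at distance less than $k/2$ from both. □

For example, a law with bounded support is never ambiguous for $\tau>0$, because $E-E'$ is bounded. Neither is a law with an atom of mass greater than $1/2$, because $E-E'$ then has an atom.

## 5. INEFFICIENT ATTACKS

The trees are needed only to find the directions in (P2) quickly. For independent queries such directions still exist.

**Theorem 11.** *Let $A$ have independent uniform $\pm1$ entries and $m\ge\mathrm{poly}(1/\varepsilon)\,n$ rows. With probability at least $1-e^{-n}$, for every $y$ and every $s\ge\mathrm{poly}(1/\varepsilon)$ there is a list of $2^{\mathrm{poly}(1/\varepsilon)}$ tables such that every table $x$ satisfies $d_s(x,c)\le\varepsilon$ for some listed $c$.*

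*Proof.* By Section 3.4, it suffices to establish (P1) and (P2) without the time bound. Let $\mathbb E$ average over the rows $a$ of $A$. Put $g(z)=e^{-\omega^2\|z\|^2/2}$, $\ell=\lceil5/\beta^2\rceil$ and $\zeta=1/(5\ell^2)$.

We claim that, if $s_0$ and $m/n$ exceed a suitable polynomial in $K/\beta$, then with probability at least $1-e^{-n}$,
$$\mathbb E_\omega\big|\mathbb E e^{i\omega a\cdot z}-g(z)\big|\le\zeta\quad\text{whenever }\|z\|\le2K\text{ and }\|z\|_\infty\le1/s_0.\tag{9}$$
Uniform statements of this kind are familiar from projection pursuit [1]. For fixed $z$ we have $|\prod_j\cos(\omega z_j)-g(z)|\le\omega^4\sum_jz_j^4$. So the left side of (9) has mean $O(K^2/s_0^2+m^{-1/2})$. Changing one row changes it by at most $2/m$, so by McDiarmid's inequality it exceeds its mean by $\zeta/3$ with probability $e^{-\Omega(\zeta^2m)}$. It is $O(1+\|A\|_{\rm op}/\sqrt m)$-Lipschitz in $z$. The norm bound and net argument of Lemma 3 now give (9).

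Property (P1) follows, since the squared norm appearing in it is at most $2\zeta\le\beta^2$.

For (P2), fix $y$, $c$ and $s$. Call $z=(x-c)/s$ *bad* if $x$ is a table, $\|z\|\le K$ and $d_s(x,c)>\beta$. Let $W$ be the entrywise exponential of $i\omega(y-Ac)/s$, and put $\phi_z=e^{-i\omega a\cdot z}-g(z)$. Then
$$d_s(x,c)^2=\mathbb E_\omega|\mathbb E\,W\phi_z|^2.$$
For bad $z$ and $z'$, expand $\phi_z\overline{\phi_{z'}}$ and apply (9) to $z$, $z'$ and $z-z'$. This gives
$$\mathbb E_\omega\big|\mathbb E\,\phi_z\overline{\phi_{z'}}\big|\le3\zeta+\mathbb E_\omega|g(z-z')-g(z)g(z')|\le3\zeta+2|z\cdot z'|.$$

Suppose that $z_1,\dots,z_\ell$ are bad, not necessarily distinct, and that $|z_j\cdot z_k|\le\zeta$ for $j\ne k$. Then (1) gives $5\le\ell\beta^2<4+5\zeta\ell^2=5$, a contradiction. So a longest sequence of this kind has fewer than $\ell$ terms. By maximality, every bad $z$ satisfies $|z\cdot z_j|>\zeta$ for one of its terms. The nonzero terms, normalized and padded with arbitrary unit vectors, give (P2) with $r=\lceil K^4/\zeta^2\rceil$. □

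## 6. CONCLUSIONS

Against a sufficiently large linear number of queries, only the Gaussian factor of the error histogram protects the database from list reconstruction. The best use of that factor is simple: withhold some of the entries, or use randomized response if differential privacy is required.

Our constants are large. The efficient attack asks $2^{\mathrm{poly}(1/\varepsilon)}n$ queries, while Theorem 11 needs only $\mathrm{poly}(1/\varepsilon)\,n$. We do not know whether an efficient attack can match the latter.

We have also let $m/n$ be an arbitrarily large constant. At a fixed ratio, a law without a Gaussian factor can still protect some bits. It would be interesting to determine how many, and whether the answer is governed by the relative entropy from $\mu$ to the laws $\nu*\gamma_\sigma$.
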